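# The Threshold Degree of Recursively Composed Boolean Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One can sign-represent a Boolean function by approximating it pointwise, or by adding up the terms of a DNF for the function or for its complement. We prove that under repeated composition no other method does asymptotically better. For every fixed nonconstant total function $f$, the threshold degree of the $k$-fold composition of $f$ is within a factor $2^{o(k)}$ of the smallest of its approximate degree, its DNF width and its CNF width.

In particular, the binary AND-OR tree on $N$ leaves has threshold degree $N^{1/2-o(1)}$, and recursive ternary majority of depth $k$ has threshold degree $2^{k-o(k)}$. The proof converts any approximate degree lower bound $n^\alpha$ into a threshold degree lower bound $N^{\alpha-\delta}$ for a composed function on $N=\mathrm{poly}(n)$ variables, for any fixed $\delta>0$. It also gives an essentially optimal, nearly quadratic separation between threshold degree and block sensitivity.

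**Keywords:** polynomial threshold functions, approximate degree, certificate complexity, composition, duality, formulas

## 1. INTRODUCTION

The *threshold degree* $\mathrm{thr}(f)$ of $f:\{0,1\}^n\to\{0,1\}$ is the least degree of a real polynomial that is positive on $f^{-1}(1)$ and negative on $f^{-1}(0)$. Upper bounds on it give learning algorithms, and lower bounds give hardness results in circuit and communication complexity.

Two upper bounds hold for every function. The first is the *approximate degree* $\widetilde{\deg}(f)$, the least degree of a polynomial within $1/3$ of $f$ at every input. The second is
$$c(f)=\min\{C_0(f),C_1(f)\},$$
where the certificate complexities $C_1(f)$ and $C_0(f)$ are the least widths of a DNF and of a CNF for $f$. Both bounds can be very weak: majority has threshold degree $1$, while both bounds are linear in $n$.

This paper shows that such gaps disappear, in the exponent, when a function is composed with itself. Write $F\circ g$ for $F$ applied to copies of $g$ on disjoint blocks of variables. Let $f^k=f\circ\cdots\circ f$ with $k$ copies, and let $f^0$ be the one-bit identity.

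### 1.1 Previous work

Minsky and Papert [9] proved an $\Omega(n^{1/3})$ lower bound for an AND-OR formula of depth two. O'Donnell and Servedio [10] studied deeper formulas. They used Chebyshev approximation to bound the threshold degree of formulas of size $s$ and depth $d$ by $\sqrt s(\log s)^{O(d)}$, and they proved lower bounds by constructing dual distributions. They asked whether $O(\sqrt s)$ holds at every depth. As a test case they proposed the tree of copies of
$$g_B(x,y)=(x_1\vee\cdots\vee x_B)\vee(y_1\wedge\cdots\wedge y_B).$$
Quantum algorithms later gave the $O(\sqrt s)$ bound [3, 13]; see also [8].

The following results are closest to ours.

- Threshold degree is supermultiplicative under composition [8, 14]. This gives nothing when the building block is a halfspace, as with AND, OR or majority.
- Sherstov [15] proved the bound $\Omega(n^{(k-1)/(2k-1)})$ for depth-$k$ AND-OR trees with suitably chosen large fan-ins. He obtained further improvements in [16].
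- Bun and Thaler [4] proved that $\mathrm{AC}^0$ has approximate degree $\Omega(n^{1-\delta})$. Sherstov and Wu [17] obtained the same bound for threshold degree, through a new construction of dual objects.
- Approximate degree is much better understood under composition [5, 11]. It is $\Theta(\sqrt N)$ for every read-once De Morgan formula with $N$ leaves [1].
- Limits of complexity measures under repeated composition were studied by Tal [18] and by Gilmer, Saks and Srinivasan [6]. Al-Dhalaan and Ben-David [2] express the limit of zero-error randomized query complexity through those of bounded-error complexity and certificate complexity.

We know of no earlier general characterization of the growth of $\mathrm{thr}(f^k)$, and of no matching lower bound for the binary AND-OR tree or for recursive majority.

### 1.2 Our results

All functions in this paper are total. Our main theorem determines the growth rate of threshold degree under repeated composition.

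**THEOREM 1.** *For every nonconstant Boolean function $f$, the following limits exist and are equal:*
$$\lim_{k\to\infty}\mathrm{thr}(f^k)^{1/k}=\lim_{k\to\infty}\min\{\widetilde{\deg}(f^k),\,C_0(f^k),\,C_1(f^k)\}^{1/k}.$$

It follows from a bound with explicit parameters. Let $\mathsf{MAJ}$ denote the majority of three bits.

**THEOREM 2.** *Let $F$ be a Boolean function on $n$ variables with $\min\{\widetilde{\deg}(F),c(F)\}\ge d\ge2$. Let $L\ge9$ and $v$ be integers with $2^v\ge 1024\,L\log_2(3n)$. Then for every $k\ge 0$,*
$$\mathrm{thr}\big((F\circ\mathsf{MAJ}^v)^k\big)\ \ge\ (d/2)^{(1-3/\sqrt L)(k-L)}.$$

For fixed $L$ and the least admissible $v$, the function $\mathsf{MAJ}^v$ has only $O(\log^{1.6}n)$ inputs. We derive three consequences.

- **Formulas.** If $f$ is a fixed monotone read-once AND-OR formula with $n$ leaves, then $\mathrm{thr}(f^k)^{1/k}$ tends to $\min\{\sqrt n,C_0(f),C_1(f)\}$. We also determine the growth rate for recursive majority. The test case of [10] has threshold degree $N^{1/2-o(1)}$ on $N$ leaves, including for their choice $B=\log N$.
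- **A black-box conversion.** An approximate degree lower bound $n^\alpha$ for any function $F_0$ gives a threshold degree lower bound $N^{\alpha-\delta}$ for a polynomial-size, constant-depth circuit with AND, OR and $F_0$ gates. As one instance, the $\Omega(n^{1-\delta})$ bound of [17] follows from that of [4].
- **A separation.** For every $\delta>0$, threshold degree can exceed the $(2-\delta)$-th power of sensitivity, of block sensitivity, and even of fractional block sensitivity. The exponent $2$ is optimal by Huang's theorem [7].

### 1.3 Our techniques

A dual witness for approximate degree places a little weight on inputs with the wrong value. A witness for threshold degree may not do so. We keep these errors, and control the degree that a polynomial needs in order to *notice* them.

Suppose that each block of a composed function has errors that are invisible below degree $W$. A polynomial of degree less than $KW$ can then concentrate on the errors of fewer than $K$ blocks. If the outer function is still undetermined after those blocks are fixed, the remaining blocks give a contradiction. We apply this one argument twice: to a sign-representing polynomial, and to the denominator of a rational approximant. The two resulting inequalities feed each other in a recurrence. A combinatorial version of the same recurrence supplies outer functions that stay undetermined.

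Several ingredients have precedents. Tracking the degrees of numerator and denominator separately, level by level, is due to Sherstov [15], who did so for AND and OR gates. The use of a small majority, found inside a recursive function, to reduce the error of a dual witness appears in [5]. Our finite-difference step is related to the correctors of Razborov and Sherstov [12]. The new points are the treatment of arbitrary outer functions and the delayed recurrence. The delay lets the outer function's approximate degree and its certificate complexity come from unrelated inputs.

### 1.4 Organization

Section 2 gives definitions and solves the recurrence. Section 3 contains the combinatorial argument, and Section 4 proves Theorem 2. Section 5 proves Theorem 1 and the three consequences. Section 6 lists open problems.

## 2. PRELIMINARIES

A set $E$ of coordinates *certifies* $F$ at $z$ if $F$ is constant on the inputs that agree with $z$ on $E$. The number $C_b(F)$ is the maximum, over $z\in F^{-1}(b)$, of the least size of such a set. Summing the indicators of all $b$-certificates of size at most $C_b(F)$, and subtracting $1/2$, shows that $\mathrm{thr}(F)\le C_b(F)$. Hence
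$$\mathrm{thr}(F)\le\min\{\widetilde{\deg}(F),c(F)\}.\tag{1}$$

For nonconstant $F$ and $g$ we also have
$$c(F\circ g)\ge c(F)\,c(g).\tag{2}$$
To see this, take a hardest input of $F$ with a given value, and realize each of its bits by a hardest input of $g$. A certificate must contain at least $c(g)$ coordinates in each of at least $c(F)$ blocks.

A *restriction* fixes some variables to constants. A *projection* may also identify variables. Neither operation increases threshold degree, and restrictions do not increase $\widetilde{\deg}$ or $c$. If $F'$ and $g'$ are restrictions (or projections) of nonconstant functions $F$ and $g$, then $F'\circ g'$ is a restriction (or projection) of $F\circ g$. The identity is a restriction of $\mathsf{MAJ}$.

For signed measures $\alpha,\beta$ on a cube and real $D\ge1$, write $\alpha\approx_D\beta$ if every polynomial of degree less than $D$ has the same integral under both. This relation is preserved by linear combinations. It is also preserved by tensor products, as one checks on monomials.

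We use Gordan's theorem of the alternative: given finitely many real linear forms, either some vector makes all of them positive, or some nontrivial nonnegative combination of them vanishes identically. It gives the following standard fact (compare [10, Theorem 5]).

**FACT 3.** *If $\mathrm{thr}(g)\ge N\ge 1$, there are probability distributions $\eta_0$ on $g^{-1}(0)$ and $\eta_1$ on $g^{-1}(1)$ with $\eta_0\approx_N\eta_1$.*

Both of our inductions have the following form.

**LEMMA 4.** *Let $g_0,g_1,\ldots$ be Boolean functions, and let $m$ be a complexity measure with $m(g_k)\ge1$ for all $k$. Let "$(W,A)$-good" be a property, defined for reals $W,A\ge1$, that is preserved when $W$ or $A$ decreases. Let $\theta\ge1$, and let $L\ge1$ be an integer. Suppose that $g_0$ is $(1,1)$-good. Suppose also that whenever $g_k$ is $(W,A)$-good and $W\le N\le\min\{A,m(g_k)\}$, both of the following hold:*

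*(a) $g_{k+1}$ is $(\min\{\theta W,N\},\theta A)$-good;*

*(b) $m(g_{k+L})\ge\min\{\theta^{L+1}W,A\}$.*

*Then $m(g_k)\ge\theta^{k-L}$ for all $k$.*

PROOF. Put $W_k=\max\{1,\theta^{k-L-1}\}$, $N_k=W_{k+1}$ and $A_k=\theta^k$. Then $W_k\le N_k\le\min\{A_k,\theta W_k\}$. We show by induction that $g_k$ is $(W_k,A_k)$-good and that $m(g_k)\ge N_k$.

The first assertion holds at $k=0$, and for $k>0$ it follows from (a) at index $k-1$. The second is trivial for $k\le L$. For $k>L$, part (b) at index $k-L$ gives
$$m(g_k)\ge\min\{\theta^{L+1}W_{k-L},\ \theta^{k-L}\}=\theta^{k-L}=N_k.\qquad\square$$

## 3. FROM CERTIFICATES TO ROBUST SETS

**Definition 5.** A nonempty set $R$ of inputs is *$K$-robust* for $F$ if the following holds. For every $y\in R$ and every set $E$ of fewer than $K$ coordinates, some $y'\in R$ agrees with $y$ on $E$ and has $F(y')\ne F(y)$. For nonconstant $F$, let $\rho(F)$ be the largest $K$ for which such a set exists.

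The number $\rho(F)$ is a positive integer, and restrictions do not increase it. It is the usual adversary bound for the width of decision lists, and it can be far smaller than $c(F)$. Composition closes this gap.

**THEOREM 6.** *If $c(F)\ge d\ge2$, then $\rho\big((F\circ\mathsf{MAJ})^L\big)\ge(d/2)^{L-2\sqrt L}$ for every $L\ge1$.*

### 3.1 Proof of Theorem 6

Call $g$ *$(W,A)$-flexible* if there are nonempty sets of inputs $S^+\subseteq S$ with the following two properties.

(i) For $x\in S$, $|E|<W$ and $b\in\{0,1\}$, some $x'\in S^+$ agrees with $x$ on $E$ and has $g(x')=b$.

(ii) For $x\in S^+$ and $|E|<A$, some $x'\in S$ agrees with $x$ on $E$ and has $g(x')\neq g(x)$.

The identity is $(1,1)$-flexible. If a restriction of $g$ is $(W,A)$-flexible, then so is $g$. For an input $(x_1,\ldots,x_n)$ of $F\circ g$, we call $(g(x_1),\ldots,g(x_n))$ its *value vector*.

**LEMMA 7.** *If $g$ is $(W,A)$-flexible and $F$ is nonconstant, then $\rho(F\circ g)\ge\min\{c(F)W,A\}$.*

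PROOF. Fix an input $z$ at which $F$ has no certificate of size less than $c(F)$. Let $R$ consist of the points of $S^n$ whose value vector $y$ satisfies one of two conditions:

- $y=z$; or
- $F(y)\ne F(z)$, and $x_i\in S^+$ whenever $y_i\ne z_i$.

By (i), $R$ is nonempty. Take a point of $R$ and a set $E$ with $|E|<\min\{c(F)W,A\}$.

Suppose first that $y=z$. Fewer than $c(F)$ blocks contain $W$ or more elements of $E$. Some $y'$ agrees with $z$ on these blocks and has $F(y')\ne F(z)$. Applying (i) in each block where $y'_i\ne z_i$ gives a point of $R$ with value vector $y'$.

Suppose instead that $F(y)\ne F(z)$. Applying (ii) in each block where $y_i\ne z_i$ gives a point of $R$ with value vector $z$.

In both cases the coordinates in $E$ are unchanged and the output is flipped. $\square$

**LEMMA 8.** *Let $g$ be $(W,A)$-flexible, and let $W\le N\le\rho(g)$. Let $F$ be nonconstant, and put $K=\lceil c(F)/2\rceil$. Then $F\circ\mathsf{MAJ}\circ g$ is $(\min\{KW,N\},KA)$-flexible.*

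PROOF. Let $G=\mathsf{MAJ}\circ g$, and let $R$ be $N$-robust for $g$. Define
$$S_G=S\times R\times R,\qquad S_G^+=\{(x,x',x'')\in S_G: x\in S^+,\ g(x')=0,\ g(x'')=1\}.$$
Since $W\le N$, these sets satisfy (i) and (ii) for $G$ with parameters $W$ and $A$. By changing only $x'$ and $x''$, we get a third property.

(iii) From any point of $S_G$, we can reach a point of $S_G$ with either prescribed value of $G$, while keeping any set of fewer than $N$ coordinates fixed.

For $b\in\{0,1\}$, choose $z^b\in F^{-1}(b)$ with no certificate of size less than $c(F)$. For $F\circ G$, take $S_G^n$ as the larger set. Take as the smaller set those points that have value vector $z^0$ or $z^1$ and have fewer than $K$ blocks outside $S_G^+$.

To verify (i), let $|E|<\min\{KW,N\}$. Fewer than $K$ blocks contain $W$ or more elements of $E$. Use (iii) in those blocks, and (i) in all the others, to reach the value vector $z^b$.

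To verify (ii), take a point of the smaller set with value vector $z^b$, and let $|E|<KA$. At most $2K-2<c(F)$ blocks either lie outside $S_G^+$ or contain $A$ or more elements of $E$. Some $y$ agrees with $z^b$ on all these blocks and has $F(y)\ne b$. Use (ii) in the blocks where $y_i\ne z^b_i$. $\square$

To prove Theorem 6, put
$$g_k=(F\circ\mathsf{MAJ})^k,\qquad \ell=\lfloor\sqrt L\rfloor,\qquad \theta=(d/2)^{\ell/(\ell+1)}.$$
We apply Lemma 4 with the measure $\rho$, the property of being flexible, and delay $\ell$. Condition (a) follows from Lemma 8, since $K\ge d/2\ge\theta$. For (b), the function $F^\ell\circ g_k$ is a restriction of $g_{k+\ell}$, and $c(F^\ell)\ge d^\ell\ge\theta^{\ell+1}$ by (2). Thus Lemma 7 gives (b).

We conclude that $\rho(g_L)\ge\theta^{L-\ell}$. Finally,
$$(L-\ell)\frac{\ell}{\ell+1}\ge L-\ell-\frac{L}{\ell+1}\ge L-2\sqrt L.\qquad\square$$

## 4. FROM APPROXIMATE DEGREE TO THRESHOLD DEGREE

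In this section we prove Theorem 2. The following property takes the place of flexibility.

**Definition 9.** A function $g$ is *$(W,A)$-hard* if there are no polynomials $P,Q$ with $\deg P<A$ and $\deg Q<W$ such that
$$|P(x)-g(x)Q(x)|<Q(x)/4\quad\text{for all }x.$$

The identity is $(1,1)$-hard. If a restriction of $g$ is $(W,A)$-hard, then so is $g$. We use hardness through a dual object.

**Definition 10.** A *$(W,N,A,\epsilon)$-gadget* for $G$ consists of probability distributions $\mu_b,\nu_b$ on $G^{-1}(b)$ and $\nu_{b\to a}$ on $G^{-1}(a)$, for $a,b\in\{0,1\}$, such that:

(G1) $\mu_0\approx_W\mu_1\approx_W\nu_0\approx_W\nu_1$;

(G2) $\mu_0-\epsilon\nu_0\approx_A\mu_1-\epsilon\nu_1$;

(G3) $\nu_{b\to a}\approx_N\nu_b$.

Condition (G2) is an approximate degree witness whose errors are $\nu_0$ and $\nu_1$. Condition (G1) says that the errors are invisible below degree $W$. Condition (G3) says that below degree $N$ an error may be given either value.

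The proof of Theorem 2 rests on three lemmas.

**LEMMA 11.** *Let $g$ be $(W,A)$-hard, let $W\le N\le\min\{A,\mathrm{thr}(g)\}$, and let $u\ge5$. Then $\mathsf{MAJ}^{u+1}\circ g$ has a $(W,N,A,\epsilon)$-gadget with $0<\epsilon\le2^{-2^{u-5}}$.*

In the next two lemmas, $F$ is a nonconstant function on $n$ variables, and $G$ has a $(W,N,A,\epsilon)$-gadget with $N\le A$ and $0<\epsilon\le1/(200n^2)$.

**LEMMA 12.** *$\mathrm{thr}(F\circ G)\ge\min\{\rho(F)W,A\}$.*

**LEMMA 13.** *$F\circ G$ is $(\min\{KW,N\},KA)$-hard, where $K=\lceil\widetilde{\deg}(F)/2\rceil$.*

### 4.1 Proof of Lemma 11

Apply Gordan's theorem to the forms $Q(x)/4\pm(P(x)-g(x)Q(x))$, viewed as linear forms in the coefficients of $P$ and $Q$. We obtain nonnegative measures $\alpha,\beta$, not both zero, with
$$\sum_x\alpha(x)\big(Q/4+P-gQ\big)(x)+\sum_x\beta(x)\big(Q/4-P+gQ\big)(x)=0$$
whenever $\deg P<A$ and $\deg Q<W$.

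Put $\pi=\alpha+\beta$ and $\psi=\alpha-\beta$, scaled so that $\pi$ is a probability distribution. Then $|\psi|\le\pi$, $\psi\approx_A0$, and $g\psi\approx_W\pi/4$. Set $\psi_1=g\psi$ and $\psi_0=-(1-g)\psi$. The measure $\psi_b$ is supported on $g^{-1}(b)$. Since $W\le A$,
$$\psi_0\approx_A\psi_1,\qquad \psi_0\approx_W\psi_1\approx_W\pi/4.$$
In particular, each $\psi_b$ has total mass $1/4$.

Take $\eta_0\approx_N\eta_1$ from Fact 3, and let $\psi_b^-$ be the negative part of $\psi_b$, so that $0\le\psi_b^-\le\pi$. On the inputs of $\mathsf{MAJ}\circ g$, define
$$\hat\nu_b=\psi_b^-\otimes\eta_0\otimes\eta_1+(\pi-\psi_b^-)\otimes\eta_b\otimes\eta_b,$$
$$\hat\mu_b=\tfrac45\big(\psi_b\otimes\eta_0\otimes\eta_1+\hat\nu_b\big).$$
Both are probability distributions supported where $\mathsf{MAJ}\circ g=b$. As $W\le N$, all four distributions are $\approx_W\pi\otimes\eta_0\otimes\eta_1$. Moreover $\hat\mu_0-\frac45\hat\nu_0\approx_A\hat\mu_1-\frac45\hat\nu_1$. Equivalently, the distributions
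$$\sigma_b=\tfrac59\hat\mu_b+\tfrac49\hat\nu_{1-b}$$
satisfy $\sigma_0\approx_A\sigma_1$.

Now let $G=\mathsf{MAJ}^u\circ(\mathsf{MAJ}\circ g)$, and draw its $3^u$ blocks independently from $\sigma_b$. The output differs from $b$ with probability $p_u$, where $p_0=4/9$ and $p_{i+1}=3p_i^2-2p_i^3$. Direct calculation gives $p_5<1/6$. Since $3p_{i+1}\le(3p_i)^2$, we have $3p_u\le2^{-2^{u-5}}$. Conditioning on the output, write
$$\sigma_b^{\otimes3^u}=(1-p_u)\mu_b+p_u\nu_{1-b}.$$
Then (G2) holds with $\epsilon=p_u/(1-p_u)\le3p_u$.

Each $\mu_b$ and $\nu_b$ is a convex combination of tensor products of $\hat\mu_0,\hat\mu_1,\hat\nu_0,\hat\nu_1$. This gives (G1).

Finally, each of those four distributions is a sum of terms $\kappa\otimes\eta_i\otimes\eta_j$ with $\kappa\ge0$. Expand $\nu_b$ accordingly, and replace every factor $\eta_0$ or $\eta_1$ by $\eta_a$. The result is a distribution $\nu_{b\to a}\approx_N\nu_b$. On its support every copy of $\mathsf{MAJ}\circ g$ has value $a$, and hence so does $G$. This proves (G3). $\square$

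### 4.2 Proof of Lemma 12

We first set up notation that is shared with the next subsection. Let $p$ be a polynomial on the inputs of $F\circ G$. For $y\in\{0,1\}^n$ and $T\subseteq[n]$, let $p(y,T)$ be the expectation of $p$ when the blocks are independent and block $i$ is drawn from $\nu_{y_i}$ if $i\in T$, and from $\mu_{y_i}$ otherwise. Every input drawn in this way has value vector $y$.

Put $\lambda=1/(2n)$. The assumption on $\epsilon$ gives
$$\sum_{\emptyset\ne T\subseteq[n]}(\epsilon/\lambda)^{|T|}\le\Big(1+\frac1{100n}\Big)^n-1<0.011.\tag{3}$$

**CLAIM 24.** *Let $K$ be a positive integer and let $\deg p<KW$. Fix $y$, and suppose that $E$ maximizes $\lambda^{|E|}|p(y,E)|$, with a nonzero maximum. Then $|E|<K$.*

PROOF. A monomial of $p$ has degree at least $W$ in fewer than $K$ blocks. By (G1), its contribution to $p(y,T)$ depends only on which of those blocks belong to $T$. Hence, if $E$ contains a set $E'$ of size $K$, then
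$$\sum_{T\subseteq E'}(-1)^{|T|}p(y,E\setminus T)=0.$$
Maximality gives $|p(y,E\setminus T)|\le\lambda^{|T|}|p(y,E)|$. The terms with $T\ne\emptyset$ therefore have total magnitude at most
$$\big((1+\lambda)^n-1\big)|p(y,E)|<|p(y,E)|.$$
They cannot cancel the term $T=\emptyset$, which is a contradiction. $\square$

Now let $K=\rho(F)$, and let $R$ be $K$-robust for $F$. Suppose that $p$ sign-represents $F\circ G$ and that $\deg p<\min\{KW,A\}$. Each $p(y,T)$ is nonzero, and its sign is determined by $F(y)$.

Choose $y\in R$ and $E\subseteq[n]$ to maximize $\lambda^{|E|}|p(y,E)|$, and scale $p$ so that $|p(y,E)|=1$. By the claim, $|E|<K$. So some $y'\in R$ agrees with $y$ on $E$ and has $F(y')\ne F(y)$.

Apply (G2) in every block outside $E$. Since $\deg p<A$, we get
$$\sum_{T\subseteq[n]\setminus E}(-\epsilon)^{|T|}p(y,E\cup T)=\sum_{T\subseteq[n]\setminus E}(-\epsilon)^{|T|}p(y',E\cup T).$$
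The two terms with $T=\emptyset$ have opposite signs, so they differ by at least $1$. By maximality, $|p(y,E\cup T)|$ and $|p(y',E\cup T)|$ are at most $\lambda^{-|T|}$. By (3), the remaining terms on each side have total magnitude less than $0.011$. This is a contradiction. $\square$

### 4.3 Proof of Lemma 13

Suppose that $|P-(F\circ G)Q|<Q/4$ everywhere, with $\deg Q<\min\{KW,N\}$ and $\deg P<KA$. Then $Q>0$. We will construct an approximating polynomial for $F$ of degree at most $2K-2<\widetilde{\deg}(F)$.

Choose $z\in\{0,1\}^n$ and $E\subseteq[n]$ to maximize $\lambda^{|E|}Q(z,E)$. Scale $P$ and $Q$ so that $Q(z,E)=1$. The claim in Section 4.2 gives $|E|<K$.

For $y\in\{0,1\}^n$ and $T\subseteq[n]\setminus E$, draw the blocks independently as follows:

- block $i\in E$ from $\nu_{z_i\to y_i}$;
- block $i\in T$ from $\nu_{y_i}$;
- every other block $i$ from $\mu_{y_i}$.

Let $P[y,T]$ and $Q[y,T]$ be the resulting expectations of $P$ and $Q$. The value vector is always $y$, so
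$$|P[y,T]-F(y)Q[y,T]|\le Q[y,T]/4.\tag{4}$$
Since $\deg Q<N$, condition (G3) gives $Q[y,T]=Q(\tilde y,E\cup T)$, where $\tilde y$ agrees with $z$ on $E$ and with $y$ elsewhere. By maximality and (4),
$$0<Q[y,T]\le\lambda^{-|T|},\qquad |P[y,T]|\le\tfrac54\lambda^{-|T|}.\tag{5}$$

Define
$$\bar P(y)=\sum_{T\subseteq[n]\setminus E}(-\epsilon)^{|T|}P[y,T],\qquad \bar Q(y)=\sum_{T\subseteq[n]\setminus E}(-\epsilon)^{|T|}Q[y,T].$$
These are the integrals of $P$ and $Q$ against a product of signed measures. The $i$th factor is $\nu_{z_i\to y_i}$ for $i\in E$, and $\mu_{y_i}-\epsilon\nu_{y_i}$ for $i\notin E$.

We first check that $\bar P$ approximates $F$. Since $\deg Q<N\le A$, conditions (G2) and (G3) show that $\bar Q$ is constant. By (3) and (5), we have $|\bar Q(y)-Q[y,\emptyset]|<0.011$ for every $y$. As $Q[z,\emptyset]=1$, it follows that $|Q[y,\emptyset]-1|<0.022$ for every $y$. The same two inequalities give $|\bar P(y)-P[y,\emptyset]|<0.014$. Combining these estimates with (4),
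$$|\bar P(y)-F(y)|<0.014+\frac{1.022}{4}+0.022<\frac13.$$

It remains to bound the degree of $\bar P$. A monomial of $P$ has degree at least $A$ in fewer than $K$ blocks. By (G2), its contribution to $\bar P(y)$ depends only on the bits $y_i$ for which $i$ is one of those blocks or $i\in E$. Thus $\bar P$ is a sum of functions of at most $2K-2$ bits each, and its degree is at most $2K-2$. This is the required contradiction. $\square$

### 4.4 Proof of Theorem 2

Put
$$g_k=(F\circ\mathsf{MAJ}^v)^k,\qquad H=(F\circ\mathsf{MAJ})^L,\qquad \theta=(d/2)^{1-3/\sqrt L}.$$
Then $1\le\theta\le d/2$. The function $H$ has $(3n)^L$ variables. Since $(L+1)(1-3/\sqrt L)\le L-2\sqrt L$, Theorem 6 gives $\rho(H)\ge\theta^{L+1}$.

We apply Lemma 4 with the measure $\mathrm{thr}$ and the property of being hard. Suppose that $g_k$ is $(W,A)$-hard and that $W\le N\le\min\{A,\mathrm{thr}(g_k)\}$. By Lemma 11 with $u=v-2$, the function $G=\mathsf{MAJ}^{v-1}\circ g_k$ has a $(W,N,A,\epsilon)$-gadget with
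$$\epsilon\le2^{-2^{v-7}}\le(3n)^{-8L}\le\frac1{200(3n)^{2L}}.$$
This error is small enough for either $F$ or $H$ to serve as the outer function.

The function $F\circ G$ is a restriction of $g_{k+1}$, so Lemma 13 gives condition (a). The function $H\circ G$ is a restriction of $g_{k+L}$, so Lemma 12 gives condition (b). Lemma 4 now yields $\mathrm{thr}(g_k)\ge\theta^{k-L}$. $\square$

## 5. RECURSIVE FUNCTIONS AND APPLICATIONS

### 5.1 Proof of Theorem 1

Write $m(f)=\min\{\widetilde{\deg}(f),c(f)\}$. By (1), it suffices to prove that
$$\liminf_{h\to\infty}\mathrm{thr}(f^h)^{1/h}\ \ge\ \tau:=\limsup_{j\to\infty}m(f^j)^{1/j}.\tag{6}$$

A nonconstant $f$ restricts to a variable or to its negation. Hence $\mathrm{thr}(f^k)$ and $m(f^k)$ are nondecreasing in $k$, and we may replace $f$ by $f^2$. After this replacement, the identity is a restriction of $f$. We may also assume that $\tau>1$.

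If $f$ is an AND or an OR of some of its variables, then $c(f^k)=1$, contrary to $\tau>1$. If $f$ is the parity of $t$ of its variables, or the negation of such a parity, then $\mathrm{thr}(f^k)=m(f^k)=t^k$ [9], and (6) holds.

In every other case, $\mathsf{MAJ}$ is computed by a formula with $f$ gates and constants:

- If $f$ is monotone, it has a minterm of size at least two and a maxterm of size at least two. These give two-bit AND and OR as restrictions.
- If $f$ is not monotone, negation is a restriction of $f$. Since $f$ is not affine over $\mathbb F_2$, its polynomial has an inclusion-minimal monomial among those of degree at least two. Set the variables outside this monomial to $0$, and all but two of the variables inside it to $1$. The result is a two-bit AND up to negations.

Padding this formula with identity gates puts all its variables at the same depth $r$. Thus $\mathsf{MAJ}$ is a projection of $f^r$.

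Take $j\ge9$ with $m(f^j)\ge2$. Apply Theorem 2 with $F=f^j$, $d=m(f^j)$, $L=j$ and $v=O(\log j)$, where the constant depends on $f$. The function $(F\circ\mathsf{MAJ}^v)^k$ is a projection of $f^{k(j+rv)}$. Letting $k\to\infty$ with $j$ fixed, we get
$$\liminf_{h\to\infty}\mathrm{thr}(f^h)^{1/h}\ \ge\ \big(m(f^j)/2\big)^{(1-3/\sqrt j)/(j+rv)}.$$
Now let $j\to\infty$ along a sequence attaining $\tau$. The right side tends to $\tau$, which proves (6). $\square$

### 5.2 Formulas of superconstant depth

We use two theorems of Aaronson, Ben-David, Kothari, Rao and Tal [1]. First, every read-once De Morgan formula with $N$ leaves has approximate degree $\Theta(\sqrt N)$. Second, $\widetilde{\deg}(f)$ is at least an absolute constant times the largest eigenvalue of the sensitivity graph of $f$. This graph joins neighboring inputs on which $f$ differs.

**COROLLARY 14.**

*(a) If $f$ is a monotone read-once AND-OR formula with $n$ leaves, then*
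$$\lim_{k\to\infty}\mathrm{thr}(f^k)^{1/k}=\min\{\sqrt n,\ C_0(f),\ C_1(f)\}.$$
*In particular, the complete alternating binary AND-OR tree on $N$ leaves has threshold degree $N^{1/2-o(1)}$.*

*(b) If $f$ is majority on $2t-1$ bits, for fixed $t\ge2$, then $\mathrm{thr}(f^k)=t^{k-o(k)}$.*

*(c) If $h\to\infty$ and $2\le B\le2^h$, then $g_B^h$ has threshold degree $N^{1/2-o(1)}$, where $N=(2B)^h$.*

PROOF. For monotone $f$, the numbers $C_1(f)$ and $C_0(f)$ are the largest sizes of a minterm and of a maxterm. Hence $C_b(f^k)=C_b(f)^k$, and (a) follows from Theorem 1. The binary tree is the case $f=x_1x_2\vee x_3x_4$.

For (b), we have $c(f^k)=t^k$. Consider the inputs on which every gate receives exactly $t$ or $t-1$ ones. They induce a $t^k$-regular subgraph of the sensitivity graph, so $\widetilde{\deg}(f^k)=\Omega(t^k)$. Theorem 1 applies.

For (c), put $j=L=\lceil h^{1/3}\rceil$ and $F=g_B^j$. Then $c(F)=B^j\ge(2B)^{j/2}$, so Theorem 2 applies with $d=\Omega((2B)^{j/2})$ and $v=O(\log h)$. Since $\mathsf{MAJ}$ is a projection of $g_B^3$, we may take $k=\lfloor h/(j+3v)\rfloor$. Now $jk=(1-o(1))h$ and $L=o(k)$, which gives the lower bound $N^{1/2-o(1)}$. The upper bound follows from (1). $\square$

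Part (a) shows that neither kind of upper bound can be dropped from Theorem 1. For an OR of $a$ ANDs of $b$ bits each, with $a\neq b$, the limit $\min\{a,b\}$ is less than $\sqrt{ab}$. For $g_B$ with $B\ge3$, the limit $\sqrt{2B}$ is less than $c(g_B)=B$.

### 5.3 A black-box conversion

**COROLLARY 15.** *For every $\delta>0$ there are constants $k$ and $n_0$ with the following property. Let $F_0$ have $n\ge n_0$ variables and approximate degree at least $n^\alpha$, where $0<\alpha\le1$. Then some function on $N=n^{k+o(1)}$ variables has threshold degree at least $N^{\alpha-\delta}$ and is computed by a circuit of size $\mathrm{poly}(n)$ and depth $O(k)$ with AND, OR and $F_0$ gates.*

PROOF. We may assume that $\alpha>\delta$, since otherwise any nonconstant function suffices. Let $F=\mathsf{MAJ}(F_0,\mathrm{AND}_n,\mathrm{OR}_n)$ on three disjoint sets of variables. It has $F_0$, $\mathrm{AND}_n$ and $\mathrm{OR}_n$ as restrictions. Therefore $\widetilde{\deg}(F)\ge n^\alpha$ and $c(F)\ge n$.

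Choose constants $L$ and $k$ with $(1-3/\sqrt L)(1-L/k)\ge1-\delta/2$, and take the least admissible $v$ in Theorem 2. The function $(F\circ\mathsf{MAJ}^v)^k$ has $n^{k+o(1)}$ variables and the required threshold degree.

Finally, $\mathsf{MAJ}^v$ has $O(\log^{1.6}n)$ inputs. It is a composition of two monotone functions on $O(\log^{0.8}n)$ bits each, and both have monotone DNFs of polynomial size. $\square$

Taking for $F_0$ the circuits of Bun and Thaler [4] recovers the $\Omega(N^{1-\delta})$ threshold degree bound for $\mathrm{AC}^0$. That bound is due to Sherstov and Wu [17], and we do not improve their dependence on depth. Corollary 15 shows that the passage from approximate degree to threshold degree needs no information about the function or its dual witness.

### 5.4 Threshold degree versus sensitivity

Let $s(f)\le\mathrm{bs}(f)\le\mathrm{fbs}(f)$ denote sensitivity, block sensitivity and fractional block sensitivity. The last is the maximum, over inputs, of the value of a fractional packing of sensitive blocks. Huang's theorem [7] gives $\mathrm{thr}(f)\le\deg(f)\le s(f)^2$. We show that the exponent is optimal even with the smallest of these degrees and the largest of these sensitivities.

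**COROLLARY 16.** *For every $\delta>0$ there are Boolean functions $f$ of arbitrarily large threshold degree with $\mathrm{thr}(f)\ge\mathrm{fbs}(f)^{2-\delta}$.*

PROOF. Write $C=\max\{C_0,C_1\}$, and recall that $\mathrm{fbs}\le C$. We use three published results.

- There are $n$-variable functions $F_1$ with $\widetilde{\deg}(F_1)\ge n^{1-o(1)}$ and $C(F_1)\le n^{1/2+o(1)}$ [4].
- For infinitely many $n$, there are $n$-variable functions $F_2$ with $C(F_2)=\Omega(n)$ and $\mathrm{fbs}(F_2)=O(\sqrt n)$ [6].
- Fractional block sensitivity is submultiplicative under composition [6, 18].

Let $F=F_1\oplus F_2$ on disjoint variables. Then $\widetilde{\deg}(F)\ge n^{1-o(1)}$. Also $c(F)\ge C(F_2)=\Omega(n)$, because the value of $F_1$ can be chosen freely. Every minimal sensitive block of $F$ lies within one of the two sets of variables, so $\mathrm{fbs}(F)\le n^{1/2+o(1)}$.

Fix $L$ and $k$, take the least admissible $v$, and let $f=(F\circ\mathsf{MAJ}^v)^k$. As $n\to\infty$, submultiplicativity and Theorem 2 give
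$$\mathrm{fbs}(f)\le n^{k/2+o(1)},\qquad \mathrm{thr}(f)\ge n^{(1-3/\sqrt L)(k-L)-o(1)}.$$
Choosing first $L$ and then $k$ large enough proves the corollary. $\square$

## 6. CONJECTURES AND FUTURE WORK

- **Removing the lower-order loss.** We conjecture that the binary AND-OR tree has threshold degree $\Theta(\sqrt N)$ and that $\mathrm{thr}(\mathsf{MAJ}^k)=\Theta(2^k)$. Our proof spends some levels on error reduction and loses a factor of two in each application of Lemma 13, so it does not give these bounds.

- **Different gates at different places.** Theorem 1 concerns copies of a single function. In a general formula, one can use certificates near the root and approximation in selected subtrees. Is there a recursive rule that determines the threshold degree of every read-once formula up to a factor $N^{o(1)}$?

- **Partial functions.** Our proof finds a majority gate inside the iterates of $f$. A promise may exclude the inputs that this requires. We do not know for which partial functions Theorem 1 remains true.

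## 7. REFERENCES

[1] S. Aaronson, S. Ben-David, R. Kothari, S. Rao, and A. Tal. Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. In *Proc. STOC*, 2021.

[2] B. Al-Dhalaan and S. Ben-David. Monte Carlo to Las Vegas for recursively composed functions. Preprint, 2026.

[3] A. Ambainis, A. Childs, B. Reichardt, R. Špalek, and S. Zhang. Any AND-OR formula of size $N$ can be evaluated in time $N^{1/2+o(1)}$ on a quantum computer. *SIAM Journal on Computing*, 39(6), 2010.

[4] M. Bun and J. Thaler. A nearly optimal lower bound on the approximate degree of $\mathrm{AC}^0$. In *Proc. FOCS*, 2017. arXiv:1703.05784.

[5] S. Chakraborty, C. Kayal, R. Mittal, M. Paraashar, and N. Saurabh. Approximate degree composition for recursive functions. arXiv:2407.08385, 2024.

[6] J. Gilmer, M. Saks, and S. Srinivasan. Composition limits and separating examples for some Boolean function complexity measures. *Combinatorica*, 36(3), 2016.

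[7] H. Huang. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. *Annals of Mathematics*, 190(3), 2019.

[8] T. Lee. A note on the sign degree of formulas. Preprint, 2009.

[9] M. Minsky and S. Papert. *Perceptrons* (expanded edition). MIT Press, 1988.

[10] R. O'Donnell and R. Servedio. New degree bounds for polynomial threshold functions. In *Proc. STOC*, 2003.

[11] S. Pednekar and S. Podder. A general composition theorem for approximate degree. arXiv:2609.30139, 2026.

[12] A. Razborov and A. Sherstov. The sign-rank of $\mathrm{AC}^0$. *SIAM Journal on Computing*, 39(5), 2010.

[13] B. Reichardt. Reflections for quantum query algorithms. In *Proc. SODA*, 2011.

[14] A. Sherstov. The intersection of two halfspaces has high threshold degree. In *Proc. FOCS*, 2009. arXiv:0910.1862.

[15] A. Sherstov. Breaking the Minsky–Papert barrier for constant-depth circuits. In *Proc. STOC*, 2014.

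[16] A. Sherstov. The power of asymmetry in constant-depth circuits. In *Proc. FOCS*, 2015. ECCC TR15-147.

[17] A. Sherstov and P. Wu. Near-optimal lower bounds on the threshold degree and sign-rank of $\mathrm{AC}^0$. In *Proc. STOC*, 2019. arXiv:1901.00988.

[18] A. Tal. Properties and applications of Boolean function composition. In *Proc. ITCS*, 2013.
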